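# Learning Anomaly Scores on the Paved Sphere at Vanishing False Alarm Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A multivariate extreme can be scored by dividing a histogram of past directions by the square of its radius. We ask how many extremes are needed for such a score to remain near-optimal as the false alarm rate $p$ tends to zero. We work with known margins, in the limit model of multivariate extreme value theory, with $k$ training extremes and a paving of the sphere by $N$ cells. Once one is added to every count, the score can be thresholded so that its expected false alarm rate is at most $p$, for every angular measure and even for $p\ll 1/k$. For $p\le 1/2$, this rate is within a factor $1+CN/(kp+\sqrt k)$ of that of the best paved region with the same expected volume. In fixed dimension, a matching lower bound holds for every rule with this false alarm guarantee. Thus about $N$ extremes suffice at a fixed level, whereas about $N^2$ are necessary and sufficient for all levels at once. We also treat Lebesgue volume, and obtain the minimax rate at each level for Hölder angular densities of order at most one that may vanish.

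## 1 Introduction

A monitoring system that processes millions of measurements can afford very few false alarms, often a much smaller proportion than its training sample can resolve. Extreme value theory (EVT) offers a way to extrapolate. After marginal standardization, the radius of a large observation is approximately Pareto distributed and independent of its direction, so only the law of the direction has to be learned.

Thomas, Clémençon, Gramfort and Sabourin [12] build an anomaly detector on this principle. They pave the sup norm sphere with $N$ cubes and count the extreme directions in each. An observation of radius $r$ whose direction falls in a cube with count $K$ receives the score $K/r^2$, and low scores raise an alarm. Their theorem concerns minimum volume sets (MV-sets) of directions, with an additive tolerance on the mass of order at least $\sqrt{N/k}$ for $k$ extremes. It does not cover the score, and it says nothing about false alarm rates below that tolerance.

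This paper asks what it costs to learn the score when the false alarm rate $p$ may be arbitrarily small. We compare a learned region with an oracle region of the same expected volume, through the ratio of their false alarm rates. With known margins, in the limit model, in fixed dimension and for $p\le1/2$, we show that the minimax value of this ratio exceeds one by a quantity of order

$$\frac{N}{kp+\sqrt k}.$$

The cost grows as $p$ decreases to $k^{-1/2}$ and then stops growing. It is attained by the score $(K+1)/r^2$ with an explicit threshold, which keeps the expected false alarm rate below $p$ without any tolerance parameter.

The closest earlier results are the following. Clémençon et al. [5] extend the analysis of [12], itself based on [11], to rank-transformed data, again with an additive tolerance. Cai, Einmahl and de Haan [4] identify the shape of extreme density level sets and estimate them consistently in relative error, for a positive continuous density and an unknown tail index (see also [6]). They give neither rates nor lower bounds. Lei, Robins and Wasserman [7] obtain finite-sample coverage and rates for density level sets at a fixed level. Pasche, Lam and Engelke [9] reach levels below $1/k$ for a scalar score, with coverage that rests on a confidence interval for an extreme quantile. We know of no earlier result that combines finite-sample validity with optimal volume at all small levels. Unlike [4, 5, 6], we do not estimate the marginal tails. Unlike those of [5, 12], our guarantees are in expectation.

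Several ingredients are borrowed. The validity proof is the exchangeability argument of conformal prediction [15], in the form used for risk control [1]. For very small $p$, the alarm amounts to combining a conformal e-value [14] with a randomized Markov inequality [10]. The same optimal shape arises for star-body regularizers [8], and regularized square-root allocations are used in online variance reduction [2]. The lower bounds rely partly on Assouad's method [13].

Section 2 describes the model and the criterion. Section 3 presents the algorithm and the results, and Section 4 concludes. All proofs are in the Supplementary Material.

## 2 Background and Preliminaries

Throughout, $d\ge2$, $\mathbb S=\{\boldsymbol x\in\mathbb R_+^d:\|\boldsymbol x\|_\infty=1\}$, and $\lambda$ is Lebesgue measure on $\mathbb S$. Rescaling $\lambda$ affects no comparison of volumes, and we normalize it as convenient.

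### 2.1 Multivariate Extreme Value Theory

Let $\boldsymbol X$ have known continuous margins $F_j$, and put $V^{(j)}=1/(1-F_j(X^{(j)}))$. Given a threshold $u$, an *extreme* is an observation with $\|\boldsymbol V\|_\infty>u$. We record it as

$$(R,\Theta)=\big(\|\boldsymbol V\|_\infty/u,\ \boldsymbol V/\|\boldsymbol V\|_\infty\big).$$

Under multivariate regular variation, its law converges as $u\to\infty$ to the *limit model*

$$\mathbb P(R>r,\ \Theta\in B)=\Phi(B)/r,\qquad r\ge1, \tag{1}$$

where $\Phi$ is the angular measure, normalized to have mass one. A probability measure on $\mathbb S$ is a normalized angular measure exactly when its $d$ coordinates have equal means [5, Section 2.2]. This holds in particular if it is invariant under cyclic shifts of the coordinates, in which case we call it *cyclic*.

The training data are $k$ independent extremes. Model (1) is assumed unless we say otherwise.

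### 2.2 MV-sets and Anomaly Scores

A *normal region* is a Borel set $\Omega\subset[1,\infty)\times\mathbb S$. Its false alarm rate among extremes and its volume are

$$\mathrm{FA}(\Omega)=\mathbb P\{(R,\Theta)\notin\Omega\},\qquad \Lambda(\Omega)=\int_\Omega r^{\rho-1}\,dr\,\lambda(d\theta).$$

Here $\rho\ge1$ is fixed. The choice $\rho=1$ gives the reference measure behind the score of [12], and $\rho=d$ gives Lebesgue measure on $\mathbb R^d$. We write

$$\kappa=\frac1{\rho+1},\qquad \beta=\frac{\rho}{\rho+1},\qquad h(x)=\min(1,x^{-\kappa}).$$

If $\Phi$ has density $\phi$, the volume of an MV-set of mass $1-p$ is

$$v_\phi(p)=\min\{\Lambda(\Omega):\mathrm{FA}(\Omega)\le p\}.$$

The minimum is attained by a level set of $\phi(\theta)/r^{\rho+1}$.

A *rule* maps the data, measurably and possibly with extra randomization, to a region $\widehat\Omega$. It is *valid at level $p$* on a family of angular measures if $\mathbb E\,\mathrm{FA}(\widehat\Omega)\le p$ for each member of the family. Its *inflation* relative to $\phi$ is *at most $I$* if

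$$\mathbb E\,\Lambda(\widehat\Omega)\le v_\phi(p/I),$$

and *at least $I$* if the reverse inequality holds. Inflation is thus the factor by which an oracle, given the same volume, could reduce the false alarm rate below $p$.

## 3 MV-set Estimation at Small False Alarm Rates

### 3.1 Empirical MV-sets on the Paved Sphere

As in [12], cut each face of $\mathbb S$ into $J^{d-1}$ equal cubes. This gives cells $S_1,\dots,S_N$, with $N=dJ^{d-1}$. Let $\pi_j=\mathbb P(\Theta\in S_j)$, and let $\bar\phi$ be the density that is constant on cells and has these masses. Then $v_{\bar\phi}(p)$ is the least volume achievable at level $p$ by a *paved* region, that is, one of the form $\bigcup_j[1,w_j]\times S_j$.

Let $K_j$ count the training directions in $S_j$. The score $K_j/r^2$ vanishes on empty cells, so every nonnegative threshold flags them entirely. Its expected false alarm rate is therefore at least $\sum_j\pi_j(1-\pi_j)^k$. If $N-1\le 2k$ cells have mass $1/(2k)$ each, this is at least $(N-1)/(4k)$, and no smaller level can be reached. The following algorithm removes the obstruction.

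> **Algorithm 1** (Add-one MV-set)
>
> **Inputs:** counts $K_1,\dots,K_N$ and a level $p\in(0,1)$. Put $n=k+1$.
>
> **Calibration:** find the unique $\hat s>0$ with $H(\hat s)=p$, where
> $$H(s)=\sum_{j=1}^N\frac{K_j}{n}\,h\Big(\frac{sK_j}{n}\Big)+\frac1n\,h\Big(\frac sn\Big).$$
>
> **Output:** $\widehat\Omega=\bigcup_j[1,\hat w_j]\times S_j$, where $\hat w_j=\max\{1,(\hat s(K_j+1)/n)^\kappa\}$.

The root exists and is unique because $H$ is continuous, equals $1$ near zero, tends to $0$, and decreases strictly wherever it is below $1$. Only non-empty cells enter the calibration. Up to null sets, the outputs for different $p$ are level sets of the single score $(K_j+1)/r^{\rho+1}$. For $\rho=1$ and $p\le n^{-1/2}$ there is a closed form:

$$\hat w_j=\frac{\sqrt{K_j+1}}{np}\Big(1+\sum_i\sqrt{K_i}\Big).$$

### 3.2 Main Results

The first result gives validity at every level. It also allows for a departure from the limit model.

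**Theorem 1.** *Let the extremes be i.i.d. from any law such that $\mathbb P(R>r,\Theta\in S_j)\le(\pi_j+b_j)/r$ for all $r\ge1$ and all $j$, where $b_j\ge0$. For all $k\ge1$ and $p\in(0,1)$, Algorithm 1 satisfies*

$$\mathbb E\,\mathrm{FA}(\widehat\Omega)\le p\Big(1+n^\kappa\sum_jb_j\Big).$$

*In model (1), it is valid at level $p$ for every angular measure.*

Its efficiency is governed by

$$\varepsilon=\frac{N}{kp+k^\beta}.$$

**Theorem 2.** *There is a constant $C$, depending only on $\rho$, such that for all $k\ge1$, all $p\in(0,1/2]$ and every angular measure, the inflation of Algorithm 1 relative to $\bar\phi$ is at most*

$$1+C\min(\varepsilon,\varepsilon^{1/\rho}).$$

*The bound remains true with $\varepsilon$ replaced by*

$$\varepsilon_\pi=N\min\Big\{\frac1{kp},\ k^{-\beta}\Big(\max_j\pi_j+\frac1k\Big)^{\kappa}\Big\}.$$

No other valid rule does better in order of magnitude, whether or not its output is paved.

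**Theorem 3.** *There is a constant $c>0$, depending only on $\rho$, with the following property. Let $k\ge2$, $p\in(0,1/2]$ and $J^{d-1}\ge3$. If a rule is valid at level $p$ on the cyclic densities that are constant on cells, then for one of these densities its inflation is at least*

$$1+c\min\{\varepsilon/d,\ (\varepsilon/d)^{1/\rho}\}.$$

**Remark 1** (Sample complexity). Fix $d$ and a small $\tau>0$. By Theorems 2 and 3, the number of extremes needed for worst-case inflation $1+\tau$ at level $p$ is of order

$$\min\Big\{\frac{N}{\tau p},\ \Big(\frac N\tau\Big)^{1+1/\rho}\Big\}.$$

For all levels at once, it is of order $N^2$ with the reference measure of [12], and $N^{1+1/d}$ with Lebesgue measure.

To see where the square comes from, take $\rho=1$. Suppose one cell carries most of the mass, and each other cell has mass $0$ or about $1/k$. For small $p$, optimal radii are proportional to square roots of masses, so a light cell needs $k^{-1/2}$ times the radius of the heavy one. A constant fraction of the light cells contain no observation and cannot be told from null cells. Covering all the candidates wastes a relative volume of order $N/\sqrt k$.

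**Remark 2** (Finite thresholds). Under regular variation, for a fixed paving whose cell boundaries are $\Phi$-null, the $b_j$ in Theorem 1 can be taken to tend to zero as $u\to\infty$. Since $\kappa\le1/2$, the condition $\sqrt k\sum_jb_j\to0$ then gives $\mathbb E\,\mathrm{FA}(\widehat\Omega)\le p(1+o(1))$ uniformly in $p$.

### 3.3 Choosing the Paving

We now compare with the true MV-set, which need not be paved. Normalize $\lambda$ to have mass one and put $D=d-1$. For $0<\sigma\le1$, let $\mathcal H(\sigma,M)$ be the set of probability densities with

$$|\phi(\theta)-\phi(\theta')|\le M\|\theta-\theta'\|_\infty^\sigma .$$

These densities may vanish, and no margin condition is imposed. Define

$$p_k=k^{-\kappa\sigma/(\sigma+D)},\qquad \bar p=\max(p,p_k),\qquad \Delta=k^{-\frac{2\sigma}{2\sigma+D}}\ \bar p^{\,-1-\frac{(\rho+1)D}{2\sigma+D}}.$$

**Theorem 4.** *There are positive constants $c,C,k_0$, depending only on $(\rho,d,\sigma,M)$, such that the following holds for $k\ge k_0$ and $p\in(0,1/2]$.*

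*(a) With $J=\lceil(k/\bar p^{\,\rho+1})^{1/(2\sigma+D)}\rceil$, the inflation of Algorithm 1 relative to any $\phi\in\mathcal H(\sigma,M)$ is at most $1+C\Delta$.*

*(b) If $M\ge20$, every rule valid at level $p$ on the cyclic members of $\mathcal H(\sigma,M)$ has inflation at least $1+c\Delta$ for one of them.*

At a fixed level, $\Delta$ is of order $k^{-2\sigma/(2\sigma+D)}$. It deteriorates as $p$ decreases, and equals $k^{-\beta\sigma/(\sigma+D)}$ for all $p\le p_k$. For bivariate Lipschitz densities and $\rho=1$, it moves from $k^{-2/3}$ to $k^{-1/4}$. The resolution in (a) moves from $k^{1/3}$ to $k^{1/2}$, so smaller false alarm rates lead to a finer paving.

## 4 Conclusion

In the limit model with known margins, the add-one score is valid at every false alarm rate. For $p\le 1/2$ and in fixed dimension, its inflation has the minimax order. The worst cases are driven by directions that carry little mass, and they raise the sample complexity from $N$ to $N^{1+1/\rho}$. We have not treated estimated margins, guarantees conditional on the training sample, or adaptation to unknown smoothness. Theorems 2 and 3 also leave a factor $d$ between them.

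## Supplementary Material

### A Duality

Put $U(w)=(w^\rho-1)/\rho$ and, for $x\ge0$,

$$f(x)=xh(x)=\min(x,x^\beta),\qquad g(x)=\min_{w\ge1}\{U(w)+x/w\}.$$

The minimizer is $w=1/h(x)$, so $g-f=U(1/h)$. Explicitly, $g(x)=x$ for $x\le1$ and $g(x)=x^\beta/\beta-1/\rho$ for $x\ge1$.

Both $f$ and $g$ are increasing, concave and zero at the origin, hence subadditive. Moreover $f\le g\le2f$, the derivative $g'=h$ is 1-Lipschitz, and $g''(x)=-\kappa x^{\beta-2}$ for $x>1$.

Given a region $\Omega$ of finite volume, define its *profile* $w(\theta)\ge1$ by $U(w(\theta))=\int_{\{r:(r,\theta)\in\Omega\}}r^{\rho-1}dr$. Since $r^{-2}/r^{\rho-1}$ is decreasing, the interval $[1,w(\theta)]$ has the largest Pareto mass among sets of that volume. Hence

$$\Lambda(\Omega)=\int U(w)\,d\lambda,\qquad \mathrm{FA}(\Omega)\ge\int\frac\phi w\,d\lambda, \tag{2}$$

with equality for $\Omega=\{r\le w(\theta)\}$. Set

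$$L_\phi(s)=\int g(s\phi)\,d\lambda,\qquad A=\int\phi^\beta\,d\lambda.$$

For $p\in(0,1)$, the *multiplier* of $\phi$ at level $p$ is the solution $s$ of $\int\phi\,h(s\phi)\,d\lambda=p$.

**Lemma 1.** *Let $p\in(0,1)$.*

*(a) For all $s>0$, $L_\phi(s)-sp\le v_\phi(p)$. Equality holds at the multiplier.*

*(b) The multiplier satisfies $p^{-\rho-1}/\|\phi\|_\infty\le s\le(A/p)^{\rho+1}$. Also $v_\phi(p)\le A^{\rho+1}p^{-\rho}$.*

*(c) For $z\ge1$, $z\,v_\phi(p)\le v_\phi(pz^{-1/\rho})$.*

*Proof.* (a) By (2), $\Lambda(\Omega)+s\,\mathrm{FA}(\Omega)\ge L_\phi(s)$. Equality holds for the region $\{r\le1/h(s\phi(\theta))\}$, whose false alarm rate is $p$ when $s$ is the multiplier.

(b) We have $h(s\|\phi\|_\infty)\le p\le s^{-\kappa}A$, and the region just described has volume at most $s^\beta A$.

(c) Replace a profile $w$ by $\tilde w$ with $U(\tilde w)=U(w)/z$. This divides the volume by $z$. Since $\tilde w^\rho\ge w^\rho/z$, it multiplies the false alarm rate by at most $z^{1/\rho}$. ∎

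### B Proof of Theorem 1

Let $q=(K_1/n,\dots,K_N/n,1/n)$. This is a probability vector with at most $\min(N+1,n)$ nonzero entries. With $y=s^{-\kappa}$,

$$H(s)=\sum_i\min(q_i,\ q_i^\beta y).$$

Using $q_i^\beta\ge q_i$ on one side and concavity on the other,

$$\min(1,y)\le H(s)\le\min(N+1,n)^\kappa\,y. \tag{3}$$

In particular $\hat y:=\hat s^{-\kappa}\le p$, so $1/\hat w_j\le n^\kappa p$ for all $j$. Consequently

$$\mathrm{FA}(\widehat\Omega)\le\sum_j\frac{\pi_j+b_j}{\hat w_j}\le\sum_j\frac{\pi_j}{\hat w_j}+pn^\kappa\sum_jb_j.$$

Draw a new independent direction. Let $j^*$ be the index of its cell, and let $Y_j=K_j+\mathbb I\{j=j^*\}$. Let $s_Y$ solve $\sum_j(Y_j/n)\,h(s_YY_j/n)=p$. By subadditivity of $f$,

$$\sum_j\frac{Y_j}nh\Big(\frac{\hat sY_j}n\Big)=\frac1{\hat s}\sum_jf\Big(\frac{\hat sY_j}n\Big)\le H(\hat s)=p.$$

Hence $s_Y\le\hat s$, and

$$1/\hat w_{j^*}=h(\hat sY_{j^*}/n)\le h(s_YY_{j^*}/n).$$

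By exchangeability, $\mathbb P(j^*=j\mid Y)=Y_j/n$. The right-hand side therefore has conditional mean $p$ given $Y$. Thus $\mathbb E\sum_j\pi_j/\hat w_j=\mathbb E[1/\hat w_{j^*}]\le p$. ∎

### C Proof of Theorem 2

Give each cell measure one, and write $v=v_{\bar\phi}$ and $L(s)=\sum_jg(s\pi_j)$. Choose a deterministic $s$ with $\mathbb EH(s)=p$, which is possible by continuity. Put

$$y=s^{-\kappa},\qquad \xi=H(s)-p,\qquad \iota=\frac{h(s/n)}n=\min\Big(\frac1n,\ n^{-\beta}y\Big).$$

Inequality (3) and its expectation give

$$y,\hat y\le p,\qquad s,\hat s\le\min(N+1,n)\,p^{-\rho-1}. \tag{4}$$

Note also that $g(s/n)\le2f(s/n)=2s\iota$.

**Step 1: decomposition of the volume.** Let $G(t)=\sum_ig(tq_i)$. This function is concave, with derivative $H$. Since $g$ is subadditive, $f$ is increasing and $f\le g$,

$$\Lambda(\widehat\Omega)=\sum_j(g-f)\Big(\frac{\hat s(K_j+1)}n\Big)\le G(\hat s)-\hat sp+Ng(\hat s/n).$$

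By concavity, $G(\hat s)-\hat sp\le G(s)-sp+(\hat s-s)\xi$. By Jensen's inequality, $\mathbb EG(s)\le L(s)+g(s/n)$. Therefore

$$\mathbb E\Lambda(\widehat\Omega)\le L(s)-sp+2s\iota+\mathbb E[(\hat s-s)\xi]+N\,\mathbb Eg(\hat s/n). \tag{5}$$

**Step 2: variance of $\xi$.** Write $H(s)=s^{-1}\sum_jf(sK_j/n)+\iota$. Let $H^{(i)}$ be the same expression with the $i$th observation deleted and $n$ unchanged. If that observation lies in $S_j$, concavity of $f$ gives

$$0\le H(s)-H^{(i)}\le\frac{f(sK_j/n)}{sK_j}=\frac{h(sK_j/n)}n\le\iota.$$

These differences sum to at most $H(s)$. The Efron–Stein inequality [3, Theorem 3.1] states that $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z_i)^2$ when $Z$ is a function of independent variables and $Z_i$ does not depend on the $i$th. It yields

$$\mathbb E\xi^2\le\iota p. \tag{6}$$

**Step 3: stability of the threshold.** We claim that

$$|y-\hat y|\le4|\xi|. \tag{7}$$

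View $H$ as a piecewise linear nondecreasing function of $y$. Its slope is the sum of $q_i^\beta$ over the indices with $q_i^\beta y<q_i$. This is at least the sum of the $q_i$ over those indices, and hence at least $1-H$.

If $\xi\le1/4$, then $H\le3/4$ between $y$ and $\hat y$, and (7) follows. If $\xi>1/4$, then $0<y-\hat y\le p<4\xi$. This proves the claim.

Since $s=y^{-\rho-1}$, Bernoulli's inequality gives

$$|\hat s-s|\le(\rho+1)\max(s,\hat s)\,\frac{|y-\hat y|}{y}.$$

Also $1/y=sy^\rho\le sp^\rho$. Combining these with (4), (6) and (7),

$$\mathbb E[(\hat s-s)\xi]\le4(\rho+1)(N+1)\frac sp\,\mathbb E\xi^2\le4(\rho+1)(N+1)\,s\iota. \tag{8}$$

**Step 4: cost of the added counts.** If $\hat s\le2s$, then $g(\hat s/n)\le2g(s/n)\le4s\iota$.

If $\hat s>2s$, then $y-\hat y\ge(1-2^{-\kappa})y\ge\kappa y/2$, so $|\xi|\ge\kappa y/8$ by (7). By (6), this event has probability at most $64\iota p/(\kappa y)^2$. On it, (4) gives $g(\hat s/n)\le2(\hat s/n)^\beta\le2p^{-\rho}$. Since $p^{1-\rho}y^{-2}\le y^{-\rho-1}=s$,

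$$\mathbb Eg(\hat s/n)\le(4+128\kappa^{-2})\,s\iota. \tag{9}$$

Substituting (8) and (9) in (5), we obtain

$$\mathbb E\Lambda(\widehat\Omega)\le L(s)-sp(1-\gamma),\qquad \gamma=140(\rho+1)^2\,N\iota/p. \tag{10}$$

**Step 5: comparison with the oracle.** If $\gamma\le1/2$, Lemma 1(a) bounds (10) by $v(p(1-\gamma))\le v(p/(1+2\gamma))$.

Suppose $\gamma>1/2$. By (4), $\iota\le pn^{-\beta}\le p/\sqrt2$. By Jensen's inequality,

$$L(s)\ge\sum_jf(s\pi_j)\ge\mathbb E\sum_jf(sK_j/n)=s(p-\iota)\ge sp/4.$$

Thus $v(p/8)\ge L(s)-sp/8\ge\max\{L(s)/2,\ sp/8\}$. By (10) and Lemma 1(c),

$$\mathbb E\Lambda(\widehat\Omega)\le(2+8\gamma)\,v(p/8)\le12\gamma\,v(p/8)\le v\Big(\frac p{8(12\gamma)^{1/\rho}}\Big).$$

In both cases the inflation is at most $1+C\min(\gamma,\gamma^{1/\rho})$.

It remains to bound $\gamma$. Let $\nu=\max_j\pi_j+1/k$. From $\mathbb EK_j^2\le k\pi_j+k^2\pi_j^2$ we get $\mathbb E\sum_iq_i^2\le\nu$. The function $(1+x)^{-\kappa}$ is convex and lies below $h$, so

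$$p=\mathbb E\sum_iq_ih(sq_i)\ge(1+s\nu)^{-\kappa}.$$

As $p^{\rho+1}\le1/4$, it follows that $s\nu\ge\frac34p^{-\rho-1}$, that is, $y\le p(4\nu/3)^\kappa$. Hence $N\iota/p\le2\varepsilon_\pi$. Finally $\varepsilon_\pi\le4\varepsilon$, because $\nu\le2$. ∎

### D Proof of Theorem 3

In model (1), the training radii are independent of the directions and have a known law, so we treat them as randomization. We may assume that the expected volume is finite for each density considered, and we write $w$ for the profile of the output.

**Lemma 2.** *Let $B_1,\dots,B_m\subset\mathbb S$ be disjoint, with union $B$, and let $\phi_0$ be a density equal to $a>0$ on $B$. Suppose that each $\psi_i$ vanishes outside $B_i$, has the same distribution as $-\psi_i$ under $\lambda$, and satisfies*

$$|\psi_i|\le a/2,\qquad k\int\psi_i^2\,d\lambda\le a/2.$$

*Put $\phi_\omega=\phi_0+\sum_i\omega_i\psi_i$ for $\omega\in\{-1,1\}^m$. Assume that*

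$$\text{(i) }\ a\ge2p^{\rho+1}\|\phi_\omega\|_\infty\qquad\text{or}\qquad\text{(ii) }\ a\lambda(B)\ge2p.$$

*Then every rule valid at level $p$ on this family has, for some $\omega$, inflation at least $1+\kappa\eta/36$, where*

$$\eta=\frac{a^{\beta-2}\sum_i\int\psi_i^2\,d\lambda}{\int\phi_\omega^\beta\,d\lambda}.$$

*Proof.* The $\phi_\omega$ all have the same distribution under $\lambda$. They therefore share $L$, $v$, $A$, and the multiplier $s$ at level $p'=p/(1+\kappa\eta/36)$.

We first check that $sa\ge2$. Under (i), this follows from Lemma 1(b). Under (ii), $sa<2$ would give $s\phi_\omega<3$ on $B$, and so $p'\ge3^{-\kappa}a\lambda(B)>p$, a contradiction.

Let $\ell(w,x)=U(w)+x/w-g(x)\ge0$. By validity and (2),

$$\mathbb E_\omega\Lambda(\widehat\Omega)+sp\ge L(s)+\mathbb E_\omega\int\ell(w,s\phi_\omega)\,d\lambda. \tag{11}$$

Let $\omega$ and $\omega'$ differ only in coordinate $i$. On $B_i$, the values $sa\pm s\psi_i$ lie in $[1,3sa/2]$. Hence, for any $w\ge1$,

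$$\ell(w,s\phi_\omega)+\ell(w,s\phi_{\omega'})\ge2g(sa)-g(sa+s\psi_i)-g(sa-s\psi_i)\ge\tfrac49\kappa\,s^\beta a^{\beta-2}\psi_i^2.$$

The laws of the $k$ directions under $\omega$ and $\omega'$ have Hellinger affinity at least $(1-\int\psi_i^2\,d\lambda/a)^k\ge1/2$. Le Cam's inequality $\int\min(dP,dP')\ge\frac12(\int\sqrt{dP\,dP'})^2$ shows that their overlap is at least $1/8$.

Pairing the sign vectors for each $i$, the average over $\omega$ of the last term in (11) is at least

$$\frac12\cdot\frac18\cdot\frac49\,\kappa s^\beta a^{\beta-2}\sum_i\int\psi_i^2\,d\lambda=\frac{\kappa\eta}{36}\,s^\beta A.$$

By Lemma 1(b), $s^\beta A\ge sp'$. So, for some $\omega$,

$$\mathbb E_\omega\Lambda(\widehat\Omega)\ge L(s)-sp+\frac{\kappa\eta}{36}sp'=L(s)-sp'=v(p').\qquad∎$$

Cyclic shifts group the cells into $N'=N/d$ orbits of $d$ cells each. Let $O_0,\dots,O_{N'-1}$ be the unions of the cells in each orbit, and normalize $\lambda$ so that each has measure one. Densities constant on these sets are cyclic. Put $\varepsilon'=\varepsilon/d=N'/(kp+k^\beta)$.

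**First construction.** Let

$$m=\min\Big(\Big\lfloor\frac{N'-1}2\Big\rfloor,\Big\lfloor\frac k2\Big\rfloor\Big)\ge\min\Big(\frac{N'}4,\frac k3\Big),\qquad a=\max\Big\{\frac1k,\ \min\Big(2p^{\rho+1},\frac pm\Big)\Big\}.$$

Then $2ma\le1$. Let $\phi_0$ equal $a$ on $O_1,\dots,O_{2m}$, equal $1-2ma$ on $O_0$, and vanish elsewhere. Take $B_i=O_{2i-1}\cup O_{2i}$, with $\psi_i=\frac12\sqrt{a/k}$ on the first set and $-\frac12\sqrt{a/k}$ on the second.

The bounds on $\psi_i$ in Lemma 2 hold because $a\ge1/k$. Since $\|\phi_\omega\|_\infty\le1$, the choice of $a$ ensures (i) or (ii). By concavity, $A\le1+2ma^\beta$, so

$$\eta\ge\frac1{4ka}\cdot\frac{2ma^\beta}{1+2ma^\beta}\ge\frac18\min\Big(\frac1{ka},\ \frac{2ma^{-\kappa}}k\Big).$$

Use $a\le\max(1/k,p/m)$ in the first term and $a\le\max(1/k,2p^{\rho+1})$ in the second. Since $kp+k^\beta\le3k/2$,

$$\eta\ge\frac18\min\Big(1,\frac m{kp+k^\beta}\Big)\ge\frac1{36}\min(1,\varepsilon').$$

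This proves the theorem when $\varepsilon'$ is at most any prescribed constant depending on $\rho$.

**Second construction.** Assume $\varepsilon'\ge48$, and put

$$m=\lceil\max(12kp,k^\beta)\rceil,\qquad a=\frac1{8k},\qquad \mu=ma,\qquad Q=\Big\lfloor\frac{N'-1}m\Big\rfloor.$$

Then $3p/2\le\mu\le3/4$ and $m\le12(kp+k^\beta)$, so $Q\ge\varepsilon'/24$.

Form $m$ disjoint groups of $Q$ orbits, none containing $O_0$. In each group, independently, choose one orbit uniformly at random and give it mass $a$. Give mass $1-\mu$ to $O_0$. Expectations below include this random choice.

A given group contains no observation with probability $(1-a)^k\ge7/8$. On that event, its chosen orbit is still uniform given the data, so the conditional mean of $\phi$ on the group is $a/Q$. By (2) and validity, for every $s>0$,

$$\mathbb E\Lambda(\widehat\Omega)+sp\ge\tfrac78\,mQ\,g(sa/Q).$$

Take $s=xQ/a$, with $x=(2\mu/(3p))^{\rho+1}\ge1$. Then $sp=\frac23mQx^\beta$ and $g(x)\ge x^\beta$. For at least one choice of orbits,

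$$\mathbb E\Lambda(\widehat\Omega)\ge\frac5{24}\,mQ\Big(\frac{2\mu}{3p}\Big)^\rho.$$

On the other hand, $ma^\beta\ge1/8$, so $A\le1+ma^\beta\le9ma^\beta$. For $I\ge1$, Lemma 1(b) gives

$$v(p/I)\le9^{\rho+1}\,m\,(\mu I/p)^\rho.$$

Comparing the last two displays, the inflation is at least $c_1Q^{1/\rho}$ whenever this quantity is at least one, where $c_1>0$ depends only on $\rho$. Once $\varepsilon'$ exceeds a constant depending on $\rho$, this is at least $1+c(\varepsilon')^{1/\rho}$. ∎

### E Proof of Theorem 4

Here $\lambda(\mathbb S)=1$, so every density has $A\le1$, and $\|\phi\|_\infty\le1+M$ on $\mathcal H(\sigma,M)$. Constants may change from line to line. Put

$$a_0=\bar p^{\,\rho+1},\qquad \delta=(a_0/k)^{\sigma/(2\sigma+D)},$$

and let $J$ be as in (a). Direct calculation gives

$$\Delta=\frac{\delta^2}{\bar p^{\,\rho+2}}=a_0^{\beta-2}\delta^2,\qquad \frac\delta2\le J^{-\sigma}\le\delta\le a_0\le1,\qquad \frac Nk\le \frac{C\delta^2}{a_0}.$$

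If $\bar p=p_k$, then $\delta=a_0$ and $\Delta=a_0^\beta$. In all cases $\Delta\le p_k^\rho$, which tends to zero as $k\to\infty$.

**Part (a).** Since $\max_j\pi_j\le(1+M)/N$ and $N\le Ck$,

$$\varepsilon_\pi\le C\min\{N/(kp),\ (N/k)^\beta\}\le C\Delta.$$

For the last inequality, use the first term when $\bar p=p$ and the second when $\bar p=p_k$. Theorem 2 gives $\mathbb E\Lambda(\widehat\Omega)\le v_{\bar\phi}(p_1)$, where $p_1=p/(1+C\Delta)$.

Let $s$ be the multiplier of $\bar\phi$ at level $p_1$. By Lemma 1(b),

$$p_1^{-\rho-1}/(1+M)\le s\le p_1^{-\rho-1}.$$

We have $|\phi-\bar\phi|\le M\delta$, and we bound $L_{\bar\phi}(s)-L_\phi(s)$ in two ways. Taylor's formula around $s\bar\phi$, whose linear term integrates to zero on each cell, gives the bound $(sM\delta)^2$. Subadditivity of $g$ gives the bound $g(sM\delta)\le2(sM\delta)^\beta$. Hence

$$L_{\bar\phi}(s)-L_\phi(s)\le Csp_1\min\{\delta^2p^{-\rho-2},\ \delta^\beta\}\le C'sp_1\Delta.$$

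Choose $k_0$ so that $C'\Delta\le1/2$ for $k\ge k_0$. By Lemma 1(a),

$$v_{\bar\phi}(p_1)=L_{\bar\phi}(s)-sp_1\le L_\phi(s)-sp_1(1-C'\Delta)\le v_\phi\big(p_1(1-C'\Delta)\big).$$

This proves (a).

**Part (b).** Let $T$ be the central cube of side $1/4$ in one face, and let $B$ be the union of its cyclic images. Let $\chi$ be the probability density proportional to $\min\{1,8\operatorname{dist}_\infty(\theta,B)\}$. That function equals one on at least half of $\mathbb S$. So $\chi$ is cyclic, bounded by $2$, $16$-Lipschitz, and zero on $B$. Put

$$a=\max(4p^{\rho+1},p_k^{\rho+1}),\qquad \phi_0=a+(1-a)\chi.$$

Then $a_0\le a\le\min(4a_0,1)$.

Fix a nonzero, odd, 1-Lipschitz function $\psi$ on $[-\frac12,\frac12]^D$ that vanishes on the boundary. In particular $|\psi|\le1/2$. Divide $T$ into $J^D$ equal cubes with centres $z_i$, and let $B_i$ be the union of the cyclic images of the $i$th cube. Define

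$$\psi_i(\theta)=J^{-\sigma}\psi\big(4J(\theta-z_i)\big)$$

on that cube, and extend it cyclically to $B_i$.

The sum $\sum_i\omega_i\psi_i$ is bounded by $J^{-\sigma}/2$ and is $4J^{1-\sigma}$-Lipschitz on each face. Its support within a face is at distance at least $3/8$ from the other faces. It is therefore $\sigma$-Hölder with constant $4$. Moreover

$$|\psi_i|\le\delta/2\le a/2,\qquad k\int\psi_i^2\,d\lambda\le\tfrac14kJ^{-2\sigma-D}\le a/4.$$

So each $\phi_\omega$ is a cyclic member of $\mathcal H(\sigma,20)$ with $\|\phi_\omega\|_\infty\le2$, and Lemma 2 applies under condition (i). Finally $\sum_i\int\psi_i^2\,d\lambda\ge cJ^{-2\sigma}$ and $A\le1$, so

$$\eta\ge c\,a_0^{\beta-2}\delta^2=c\Delta.\qquad∎$$
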